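\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\TD}{{}^T\!D_0^{\alpha,\rho}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Sharp finite time stability bounds for tempered fractional delay systems with variable coefficients under a sector condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider nonlinear tempered fractional delay systems of order $0<\alpha<1$. Their principal part is measurable in time, has linear growth with constant $L$, and satisfies a nonlinear version of Matignon's sector condition with angle $\theta\in(\alpha\pi/2,\pi/2)$. Gr\"onwall-type criteria bound the overshoot on a finite interval by the exponential of a power of $L$. We prove that, if the principal part is undelayed, the worst overshoot has the exact order $L^{\beta/\alpha}$, where $\beta>0$ solves
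\[
\max_{\eta>0}\ \arg\frac{\Gamma(\alpha+\beta+i\eta)}{\Gamma(\beta+i\eta)}=\theta .
\]
If the principal part acts on a fixed linear combination of the present and delayed states, the exact order over $N$ delay intervals is $L^{\beta/\alpha}(\log L)^{N-1}$, for histories of bounded variation. Both orders are attained by planar linear systems with one scalar variable coefficient. A strict sector condition, with undelayed principal part and a small perturbation, gives a bound for all time and convergence to zero. For linear systems with an arbitrary nonnegative bounded scalar coefficient, we obtain necessary conditions with the same exponent.
\end{abstract}

\section{Introduction}

Fractional derivatives describe memory through a power law kernel, and tempering damps this kernel by an exponential \cite{Sabzikar}. For systems governed by such operators, convergence to equilibrium is often less important than the size of the transient. Finite time stability addresses this point: it requires that small initial data produce trajectories within a prescribed bound on a prescribed interval.

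Zitane and Torres \cite{ZT} began the study of this property for tempered fractional systems (TFSs) with delay. They considered
\begin{equation}\label{ZT}
\TD y(t)=e^{-\rho t}\bigl(Ay(t)+By(t-\tau)+f(t,y(t),y(t-\tau))\bigr),
\end{equation}
proved one sufficient condition that depends on the delay and one that does not, and proposed the search for necessary conditions. As in the Caputo case \cite{DuLu,Lazarevic}, the criteria use only the norms of the matrices. When $A$ and $B$ are multiplied by a gain $K$, the bounds of \cite{ZT} grow at least like $\exp(cK^{1/\alpha})$, however stable $A$ may be.

Our starting point is the scalar coefficient on the right of \eqref{ZT}. In an ordinary equation $y'=a(t)Ay$, a coefficient $a\ge0$ merely changes the clock, so it cannot increase the overshoot. A system with memory has no such invariance. We ask how large a transient a variable coefficient can create.

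By Matignon's theorem \cite{Matignon}, the Caputo system $D^\alpha y=Ay$ is asymptotically stable exactly when the eigenvalues of $A$ are nonzero and satisfy $|\arg\lambda|>\alpha\pi/2$. Farges, Moze and Sabatier \cite{Farges} wrote this condition as a linear matrix inequality, and transient growth for a constant operator has recently been estimated through resolvents \cite{Kostic}. These results concern constant coefficients. Convex Lyapunov functions \cite{Aguila,Gomoyunov,TuanTrinh} do allow variable coefficients, but they also bound the corresponding ordinary equation. They therefore miss the range $\alpha\pi/2<|\arg\lambda|<\pi/2$, where stability is due to the memory itself. Passivity arguments \cite{Desoer} reach this range, but they estimate integrals of the solution rather than its peak.

Here we determine the order of the peak in this range. We prove polynomial upper bounds for nonlinear TFSs under a sector condition, and we construct coefficients that attain them. In particular, let $A$ satisfy Matignon's condition and have an eigenvalue with positive real part. Then, for every $B$, the worst overshoot of
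\[
\TD y(t)=a(t)\bigl(Ay(t)+By(t-\tau)\bigr),\qquad 0\le a(t)\le K,
\]
on a fixed interval and for histories of bounded variation, is $K^{\beta/\alpha+o(1)}$. The exponent depends only on $\alpha$ and on the smallest $|\arg\lambda|$. We have not found it in the literature. The upper bounds apply to \eqref{ZT}, whereas their sharpness refers to the worst coefficient, not to the particular choice $e^{-\rho t}$.

The upper bounds come from an energy inequality whose weight is singular at the time of observation. The idea of obtaining pointwise information from weighted positivity is due to Maz'ya in elliptic theory; see \cite{Eilertsen} for the fractional Laplacian. We compute with the Mellin transform, as is done for sharp Hardy inequalities \cite{Herbst}. The lower bounds use a logarithmic change of time related to Lamperti's transformation \cite{Lamperti}. The two sides match because the mode at which the weighted form degenerates solves the equation for an admissible coefficient.

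Section~\ref{sec:2} collects known tools. Section~\ref{sec:3} contains the weighted inequality (Lemma~\ref{lem:key}), a delay dependent criterion (Theorem~\ref{th:dep}), delay independent criteria (Theorem~\ref{th:indep}) and the necessary conditions (Theorem~\ref{th:low}). Two examples follow in Section~\ref{sec:4}, and Section~\ref{sec:5} lists what remains open.

\section{Preliminaries}\label{sec:2}

Throughout, $0<\alpha<1$ and $\rho\ge0$. We write $|\cdot|$ for the Euclidean norm, $\langle\cdot,\cdot\rangle$ for the scalar product of $\mathbb R^n$, and $\|\cdot\|$ for the induced matrix norm. The positive constants $c$ and $C$ may change from line to line, and $X\asymp Y$ means $cY\le X\le CY$.

\begin{definition}[See \cite{Samko,ZT}]
Let $I^bh(t)=\Gamma(b)^{-1}\int_0^t(t-s)^{b-1}h(s)\dd s$ for $b>0$, and let $D^\alpha x=\frac{\mathrm d}{\mathrm dt}I^{1-\alpha}(x-x(0))$ be the Caputo derivative. The Caputo tempered derivative is $\TD y=e^{-\rho t}D^\alpha(e^{\rho t}y)$.
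\end{definition}

If $h$ is bounded and $v=I^\alpha h$ is extended by zero to negative times, then $D^\alpha v=h$, and direct integration gives
\begin{equation}\label{holder}
|v(t)-v(s)|\le\frac{2}{\Gamma(1+\alpha)}\|h\|_{L^\infty(0,t)}(t-s)^\alpha,\qquad s\le t .
\end{equation}

\begin{lemma}[Fractional Gr\"onwall inequality \cite{Ye}]\label{lem:gr}
If $U\ge0$ is bounded and measurable, and $U\le c_1+c_2I^\alpha U$ on $[0,T]$ with $c_1,c_2\ge0$, then $U(t)\le c_1E_\alpha(c_2t^\alpha)$, where $E_\alpha(s)=\sum_{j\ge0}s^j/\Gamma(\alpha j+1)$.
\end{lemma}

For a bounded measurable $w:(0,t)\to\mathbb R^n$, its Mellin transform centered at $t$ is
\[
\widetilde w(z)=\int_0^t(t-s)^{z-1}w(s)\dd s,\qquad\re z>0 .
\]
We also set
\[
m(z)=\frac{\Gamma(z+\alpha)}{\Gamma(z)} .
\]
The next two identities are Euler's beta integral and Plancherel's theorem in the variable $\log(t-s)$.

\begin{lemma}[Mellin identities]\label{lem:mellin}
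Let $w$ and $h$ be bounded and measurable, and let $v=I^\alpha h$. Then $\widetilde h(z+\alpha)=m(z)\widetilde v(z)$ for $\re z>0$. Moreover, for $b,b'>0$,
\[
\int_0^t(t-s)^{b+b'-1}\langle w,h\rangle\dd s=\frac1{2\pi}\int_{\mathbb R}\widetilde w(b+i\eta)^*\,\widetilde h(b'+i\eta)\dd\eta .
\]
\end{lemma}

Stirling's formula gives $m(z)=z^\alpha(1+O(1/|z|))$ as $|z|\to\infty$ in $\re z>0$. In particular, $|m(b+i\eta)|\asymp(1+|\eta|)^\alpha$ uniformly for $b$ in compact subsets of $(0,\infty)$.

\section{Main Results}\label{sec:3}

Let $\tau>0$, $J=[0,T]$ and $N=\lceil T/\tau\rceil$. We study the TFS
\begin{equation}\label{sys}
\begin{cases}
\TD y(t)=F\bigl(t,y(t)-Gy(t-\tau)\bigr)+e^{-\rho t}f(t,y(t),y(t-\tau)),&t\in J,\\
y(t)=\omega(t),&t\in[-\tau,0].
\end{cases}
\end{equation}
Here $G$ is a real $n\times n$ matrix and $\omega$ is continuous. The principal part $F$ and the perturbation $f$ are measurable in $t$, continuous in the other variables, and satisfy
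\begin{equation}\label{growth}
|F(t,u)|\le L|u|,\qquad|f(t,y,z)|\le L_f(|y|+|z|).
\end{equation}
A solution is a continuous function $y$ with history $\omega$ such that $e^{\rho t}y(t)=\omega(0)+I^\alpha h(t)$ on $J$, where $e^{-\rho t}h(t)$ is the right-hand side in \eqref{sys}. Our estimates hold for every solution, so uniqueness is not needed.

System \eqref{ZT} corresponds to $F(t,u)=e^{-\rho t}Au$ in two ways. One can take $G=-A^{-1}B$ when $A$ is invertible, or take $G=0$ and include the term $By(t-\tau)$ in $f$.

\begin{definition}[See \cite{Lazarevic,ZT}]
Let $\|\omega\|_C=\max|\omega|$. The system is finite time stable with respect to $\{\xi,\varepsilon,J\}$ if $\|\omega\|_C<\xi$ implies $|y(t)|<\varepsilon$ on $J$. We add the words \emph{for BV histories} when $\|\omega\|_C$ is replaced by $\|\omega\|_{BV}=\|\omega\|_C+\operatorname{Var}\omega$.
\end{definition}

\begin{definition}\label{def:sector}
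Let $\alpha\pi/2<\theta<\pi/2$ and $\mu\ge0$. We say that $F$ satisfies the \emph{sector condition} with angle $\theta$ and margin $\mu$ if there is a real matrix $P$, not necessarily symmetric, such that
\[
\zeta^*P\zeta\ne0,\qquad|\arg\zeta^*P\zeta|\le\frac\pi2-\theta\qquad\text{for all }\zeta\in\mathbb C^n\setminus\{0\},
\]
and $\langle Pu,F(t,u)\rangle\le-\mu|u|^2$ for all $t$ and all $u\in\mathbb R^n$. If no margin is mentioned, then $\mu=0$.
\end{definition}

\begin{remark}
The inequality of \cite{Farges} reads $AY+Y^TA^T<0$, where $Y=e^{i\phi}X+e^{-i\phi}\overline X$, $X=X^*>0$ and $\phi=(1-\alpha)\pi/2$. It gives the sector condition for $F=Au$ with $P=Y^{-1}$, some $\theta>\alpha\pi/2$ and some $\mu>0$. A common solution for finitely many matrices gives the condition for every measurable $A(t)$ in their convex hull.
\end{remark}

For an invertible real matrix $A$, let $\theta_A$ be the minimum of $|\arg\lambda|$ over its eigenvalues. The next lemma identifies the available angles.

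\begin{lemma}\label{lem:P}
Let $\alpha\pi/2<\theta<\pi/2$. If $\theta<\theta_A$, then $F=Au$ satisfies the sector condition with angle $\theta$ and a positive margin. If $\theta=\theta_A$ and the eigenvalues with $|\arg\lambda|=\theta_A$ are semisimple, it satisfies the condition with margin zero.
\end{lemma}

\begin{proof}
The claims are preserved under $A\mapsto S^{-1}AS$, $P\mapsto S^TPS$, with $S$ real and invertible. We may thus assume that $A$ is a direct sum of blocks $\lambda I+E$, with $E$ nilpotent and as small as we wish. A block acts on $\mathbb R^k$ if $\lambda<0$, and on $\mathbb C^k\cong\mathbb R^{2k}$ if $\theta\le\arg\lambda<\pi$. On blocks of the first kind take $P=I$. On the others take multiplication by $e^{-i(\pi/2-\theta)}$, a real normal matrix with eigenvalues $e^{\pm i(\pi/2-\theta)}$. There
\[
\langle Pu,Au\rangle\le\bigl(-|\lambda|\sin(\arg\lambda-\theta)+\|E\|\bigr)|u|^2 ,
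\]
and both claims follow.
\end{proof}

We now define the exponent. Let $\vartheta(b,\eta)=\arg m(b+i\eta)$, with the continuous branch that vanishes at $\eta=0$. It is odd in $\eta$.

\begin{lemma}\label{lem:beta}
Let $\alpha\pi/2<\theta<\pi/2$.
\begin{enumerate}
\item[(i)] There is exactly one $\beta=\beta(\alpha,\theta)>0$ with $\sup_{\eta>0}\vartheta(\beta,\eta)=\theta$. The supremum is attained, $\beta$ is continuous in $\theta$, and
\begin{equation}\label{betabounds}
\frac{1-\sin\theta}{2\sin\theta}<\frac\beta\alpha<\frac{1-\alpha}{2\alpha}.
\end{equation}
\item[(ii)] Let $q_b(\eta)=\sin(\theta-|\vartheta(b,\eta)|)$. For $\beta\le b\le2\beta$, one has $q_b\ge q_\beta\ge0$ and $q_b\ge c(b-\beta)$. The function $q_\beta$ has finitely many zeros, each of finite order, and a positive limit at $\pm\infty$.
\item[(iii)] If $\vartheta(\beta,\eta_0)=\theta$, then $z_0=\beta+i\eta_0$ is the only zero of $m-m(z_0)$ in $\re z\ge\beta$, and it is simple.
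\end{enumerate}
\end{lemma}

\begin{proof}
Let $\psi=\Gamma'/\Gamma$. We have $\log m(z)=\int_0^\alpha\psi(z+s)\dd s$ and $\im\psi(b+i\eta)=\sum_{j\ge0}\eta/((j+b)^2+\eta^2)$. Hence, for $b,\eta>0$,
\begin{equation}\label{series}
\vartheta(b,\eta)=\sum_{j\ge0}\Bigl(\arctan\frac\eta{j+b}-\arctan\frac\eta{j+b+\alpha}\Bigr)\in\Bigl(0,\frac\pi2\Bigr)
\end{equation}
and
\[
\partial_b\vartheta=\im\psi(b+\alpha+i\eta)-\im\psi(b+i\eta)<0 .
\]
By Stirling's formula, $\vartheta\to\alpha\pi/2$ as $\eta\to\infty$, locally uniformly in $b$. Thus $\Theta(b)=\sup_{\eta>0}\vartheta(b,\eta)$ is continuous and nonincreasing. Where $\Theta>\alpha\pi/2$, the supremum is attained, so $\Theta$ decreases strictly there.

The first term of \eqref{series} has maximum $\arcsin(\alpha/(2b+\alpha))$. Therefore $\Theta(b)$ exceeds this number, and $\Theta(0+)=\pi/2$. On the line $\re z=(1-\alpha)/2$, the reflection formula gives $m(z)=\pi^{-1}|\Gamma(z+\alpha)|^2\sin\pi z$. On this line $\tan\vartheta=\tan(\alpha\pi/2)\tanh\pi\eta$, so $\Theta((1-\alpha)/2)=\alpha\pi/2$. This proves (i).

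The function $\theta-\vartheta(\beta,\cdot)$ is nonnegative and real analytic on $(0,\infty)$. It is bounded away from zero outside a compact subinterval. On that subinterval, $-\partial_b\vartheta\ge c$ for $\beta\le b\le2\beta$. Together with the monotonicity in $b$, this proves (ii).

If $m(z)=m(z_0)$ and $\re z\ge\beta$, then $\vartheta=\theta$ at $z$. This forces $\re z=\beta$ and $\im z>0$. By the Cauchy--Riemann equations, $\partial_\eta\log|m|=-\partial_b\vartheta>0$ for $\eta>0$. Hence $z=z_0$ and $m'(z_0)\ne0$.
\end{proof}

For $v=I^\alpha h$ and bounded $h,w$, define
\begin{gather*}
\mathcal B_{b,t}(w,v)=\int_0^t(t-s)^{2b+\alpha-1}\langle Pw,h\rangle\dd s,\qquad Q_{b,t}(v)=\mathcal B_{b,t}(v,v),\\
\|w\|_{b,t}^2=\frac1{2\pi}\int_{\mathbb R}(1+|\eta|)^\alpha|\widetilde w(b+i\eta)|^2\dd\eta .
\end{gather*}
We set these quantities equal to zero for $t\le0$. By Lemma~\ref{lem:mellin}, $\|v\|_{b,t}$ is bounded for bounded $t$, and
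\begin{equation}\label{L2}
\int_0^t(t-s)^{2b-1}|w|^2\dd s\le\|w\|_{b,t}^2 .
\end{equation}
The following lemma is our main tool. The form $Q_{b,t}$ loses coercivity at $b=\beta$, but it still controls the value $v(t)$.

\begin{lemma}[Weighted sector inequality]\label{lem:key}
Let $P$ and $\theta$ be as in Definition~\ref{def:sector}, let $\beta\le b\le2\beta$, and let $v=I^\alpha h$ with $h$ bounded. With constants depending only on $\alpha$, $\theta$ and $P$,
\begin{align}
Q_{b,t}(v)&\ge c(b-\beta)\|v\|_{b,t}^2,\label{coer}\\
|\mathcal B_{b,t}(w,v)|&\le C\|w\|_{2b-b',t}\|v\|_{b',t}\qquad(\beta\le b'<2\beta),\label{cont}\\
|v(t)|&\le C\delta^{-b}Q_{b,t}(v)^{1/2}+C\delta^\alpha\|h\|_{L^\infty(0,t)}\qquad(\delta>0).\label{point}
\end{align}
\end{lemma}

\begin{proof}
Lemma~\ref{lem:mellin}, with exponents $2b-b'$ and $b'+\alpha$, gives for $0<b'<2b$
\[
\mathcal B_{b,t}(w,v)=\frac1{2\pi}\int_{\mathbb R}m(b'+i\eta)\,\bigl(P\widetilde w(2b-b'+i\eta)\bigr)^*\,\widetilde v(b'+i\eta)\dd\eta .
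\]
This implies \eqref{cont}. Now take $w=v$ and $b'=b$. The integrand has modulus at least $c|m||\widetilde v|^2$, and the absolute value of its argument is at most $|\vartheta|+\pi/2-\theta\le\pi/2$. Taking real parts,
\begin{equation}\label{Qq}
Q_{b,t}(v)\ge c\int_{\mathbb R}q_b(\eta)(1+|\eta|)^\alpha|\widetilde v(b+i\eta)|^2\dd\eta .
\end{equation}
Lemma~\ref{lem:beta}(ii) then yields \eqref{coer}.

Let $\eta_j$ be the zeros of $q_\beta$ and $k_j$ their orders. Put
\[
\Phi(z)=e^{z^2}\prod_j\Bigl(1-\frac z{b+i\eta_j}\Bigr)^{k_j},\qquad
\varphi(r)=\frac1{2\pi}\int_{\mathbb R}\Phi(b+i\eta)r^{b+i\eta}\dd\eta .
\]
Since $\Phi$ is entire and has Gaussian decay in vertical strips, the line of integration can be moved. The lines $\re z=\pm1$ give $|\varphi(r)|\le C\min\{r,1/r\}$. Fourier inversion on $\re z=0$ gives $\int_0^\infty\varphi(r)\dd r/r=\Phi(0)=1$. By Fubini's theorem,
\[
V:=\int_0^\infty\varphi(r/\delta)\,v(t-r)\frac{\mathrm dr}r=\frac1{2\pi}\int_{\mathbb R}\Phi(b+i\eta)\,\delta^{-b-i\eta}\,\widetilde v(b+i\eta)\dd\eta .
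\]
The first expression and \eqref{holder} show that $|V-v(t)|\le C\delta^\alpha\|h\|_{L^\infty(0,t)}$. By the choice of the zeros of $\Phi$, we have $\int|\Phi(b+i\eta)|^2q_\beta(\eta)^{-1}\dd\eta\le C$ uniformly in $b$. The Cauchy--Schwarz inequality, $q_\beta\le q_b$ and \eqref{Qq} give $|V|\le C\delta^{-b}Q_{b,t}(v)^{1/2}$. This proves \eqref{point}.
\end{proof}

\subsection{Time delay dependent criterion}

We first allow the delayed state to enter the principal part. Neither $G$ nor $L_f$ has to be small.

\begin{theorem}\label{th:dep}
Assume \eqref{growth} and the sector condition with angle $\theta$. There is a constant $C$, depending only on $\alpha,\theta,P,\rho,\tau,T,\|G\|$ and $L_f$, such that every solution of \eqref{sys} satisfies
\begin{equation}\label{dep}
\max_J|y|\le C(1+L)^{\beta/\alpha}\log^{N-1}(e+L)\;\Omega,\qquad\Omega=\min\{\|\omega\|_{BV},(1+L)\|\omega\|_C\}.
\end{equation}
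Hence \eqref{sys} is finite time stable with respect to $\{\xi,\varepsilon,J\}$ for BV histories if
\[
C(1+L)^{\beta/\alpha}\log^{N-1}(e+L)\le\varepsilon/\xi .
\]
It is finite time stable for all continuous histories if this holds with $1+\beta/\alpha$ in place of $\beta/\alpha$.
\end{theorem}

\begin{proof}
Put $v(t)=e^{\rho t}y(t)-\omega(0)$ for $t\ge0$, and $v(t)=0$ for $t<0$. Let $v_\tau=v(\cdot-\tau)$. Then $v=I^\alpha h$ with $h=h_1+h_2$, where $h_1=e^{\rho t}F$ and $h_2=f$ are evaluated along the solution. With $G_1=e^{\rho\tau}G$,
\[
u(t):=e^{\rho t}\bigl(y(t)-Gy(t-\tau)\bigr)=v(t)-G_1v_\tau(t)-g(t).
\]
Here $g(t)=e^{\rho t}G\omega(t-\tau)-\omega(0)$ for $0\le t\le\tau$, and $g(t)=g(\tau)$ afterwards. The hypotheses give
\[
\langle Pu,h_1\rangle\le0,\qquad|h_1|\le L|u|,\qquad|h_2|\le L_f(|v|+|v_\tau|+2\|\omega\|_C).
\]
Thus $\langle Pv,h\rangle\le\langle P(G_1v_\tau+g),h\rangle+\langle Pu,h_2\rangle$. Integration against the weight yields
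\begin{multline}\label{energy}
Q_{b,t}(v)\le|\mathcal B_{b,t}(G_1v_\tau,v)|+|\mathcal B_{b,t}(g,v)|\\
+CL_f\int_0^t(t-s)^{2b+\alpha-1}\bigl(|v|^2+|v_\tau|^2+\|\omega\|_C^2\bigr)\dd s .
\end{multline}
Fix $b_1=\beta(1+\alpha/2)$ and let $\beta\le b\le b_1$. Since $\|v_\tau\|_{b,t}=\|v\|_{b,t-\tau}$, inequality \eqref{cont} bounds the first term on the right by $C\|v\|_{b,t-\tau}\|v\|_{b,t}$.

\emph{Step 1: the history.} We claim that
\begin{equation}\label{data}
|\mathcal B_{b,t}(g,v)|\le C\Omega\,(\|v\|_{b_1,t}+\Omega).
\end{equation}
If $\omega$ has bounded variation, integration by parts gives $|\widetilde g(z)|\le C\|\omega\|_{BV}/|z|$ for $\beta/2\le\re z\le2\beta$. As $\alpha<1$, it follows that $\|g\|_{2b-b_1,t}\le C\|\omega\|_{BV}$, and we apply \eqref{cont} with $b'=b_1$.

For general $\omega$, the same argument treats the constant $g(\tau)$. The remainder $g-g(\tau)$ is bounded by $C\|\omega\|_C$ and supported in $[0,\tau]$. On that interval, $|h|\le C(1+L)(|v|+\|\omega\|_C)$. By the Cauchy--Schwarz inequality and \eqref{L2}, the remainder contributes at most $C(1+L)\|\omega\|_C(\|v\|_{b_1,t}+\|\omega\|_C)$. This proves \eqref{data}.

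\emph{Step 2: a fixed weight.} Let $U(t)=\sup_{s\le t}\|v\|_{b_1,s}^2$. By \eqref{L2} and $I^{2b_1+\alpha}=I^\alpha I^{2b_1}$,
\[
\int_0^t(t-s)^{2b_1+\alpha-1}(|v|^2+|v_\tau|^2)\dd s\le CI^\alpha U(t).
\]
Take $b=b_1$ in \eqref{energy}, and use \eqref{coer}, \eqref{data} and Young's inequality. Since $U$ and $I^\alpha U$ are nondecreasing, we obtain
\begin{equation}\label{U}
U(t)\le C\bigl(\|G_1\|^2U(t-\tau)+(1+L_f)\Omega^2+L_fI^\alpha U(t)\bigr).
\end{equation}
After $N$ iterations the delayed term disappears, leaving $U\le C(\Omega^2+I^\alpha U)$. Lemma~\ref{lem:gr} gives $U(T)\le C\Omega^2$.

\emph{Step 3: a nearly critical weight.} Let $\Lambda=\log(e+L)$ and $b=\beta+\alpha\beta/(2\Lambda)$. Since $2b+\alpha\ge2b_1$, Steps 1 and 2 bound the last two terms of \eqref{energy} by $C\Omega^2$. By \eqref{coer}, the first term is at most $C\Lambda\,Q_{b,t-\tau}(v)^{1/2}Q_{b,t}(v)^{1/2}$. Hence
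\[
Q_{b,t}(v)^{1/2}\le C\Lambda\,Q_{b,t-\tau}(v)^{1/2}+C\Omega .
\]
The delayed term vanishes for $t\le\tau$. By induction, $Q_{b,t}(v)^{1/2}\le C\Lambda^{N-1}\Omega$ on $J$.

\emph{Step 4: the peak.} We have $|h|\le C(1+L)(\max_J|v|+\Omega)$. Apply \eqref{point} with $\delta^\alpha=c/(1+L)$ and $c$ small. This gives
\[
\max_J|v|\le C(1+L)^{b/\alpha}\Lambda^{N-1}\Omega+\tfrac12\bigl(\max_J|v|+\Omega\bigr).
\]
Finally, $(1+L)^{(b-\beta)/\alpha}\le e$, and \eqref{dep} follows.
\end{proof}

\subsection{Time delay independent criteria}

When the delay acts only through $f$, the logarithms disappear and no regularity of the history is needed.

\begin{theorem}\label{th:indep}
Let $G=0$. Assume \eqref{growth} and the sector condition with angle $\theta$ and margin $\mu\ge0$. There are $C,c_0>0$, depending only on $\alpha$, $\theta$ and $P$, with the following properties.
\begin{enumerate}
\item[(a)] Every solution of \eqref{sys} satisfies
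\[
|y(t)|\le Ce^{-\rho t}(1+Lt^\alpha)^{\beta/\alpha}E_\alpha(CL_ft^\alpha)\,\|\omega\|_C .
\]
\item[(b)] If $\mu>0$ and $L_f\le c_0\mu$, then every solution satisfies
\[
|y(t)|\le Ce^{-\rho t}(1+L/\mu)^{\beta/\alpha}\,\|\omega\|_C .
\]
If, in addition, the system is posed on $[0,\infty)$, then $e^{\rho t}y(t)\to0$ as $t\to\infty$.
\end{enumerate}
In either case, the system is finite time stable with respect to $\{\xi,\varepsilon,J\}$, for every $\tau$, if the factor multiplying $\|\omega\|_C$ is at most $\varepsilon/\xi$ on $J$.
\end{theorem}

\begin{proof}
We keep the preceding notation. Now $g=-\omega(0)$ is constant, so \eqref{data} holds with $\Omega=\|\omega\|_C$. Neither $\rho$ nor $\tau$ enters the constants in \eqref{energy}--\eqref{U}.

(a) Rescale time so that $t=1$. This replaces $L$ and $L_f$ by $Lt^\alpha$ and $L_ft^\alpha$. By \eqref{U} and Lemma~\ref{lem:gr},
\[
U(1)\le C(1+L_f)E_\alpha(CL_f)\Omega^2 .
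\]
Taking $b=\beta$ in \eqref{energy}, we get $Q_{\beta,s}(v)\le C(1+L_f)(U(1)+\Omega^2)$ for $s\le1$. Step 4 above, with $\delta^\alpha=c/(1+L+L_f)$, gives
\[
\max_{[0,1]}|v|\le C(1+L+L_f)^{\beta/\alpha}(1+L_f)E_\alpha(CL_f)^{1/2}\,\Omega .
\]
Since $E_\alpha^{1/2}$ grows faster than every power, (a) follows.

(b) Rescale time so that $\mu=1$, and require $c_0\le1$. Put $x=e^{\rho t}y$. Let $X(s)=|x(s)|$ for $s\ge0$, and $X(s)=\Omega$ for $s<0$. By \eqref{betabounds}, $\gamma=2\beta+\alpha-1$ lies in $(-1,0)$. For a number $R\ge1$ to be fixed, define
\[
W(t)=\Bigl(\int_0^Rr^\gamma X(t-r)^2\dd r\Bigr)^{1/2}.
\]

Let $t\ge2R$. Choose a smooth $\chi$ with $0\le\chi\le1$ and $|\chi'|\le2/R$, equal to $0$ before $t-2R$ and to $1$ after $t-R$. Put $w=\chi x$ and $k(r)=r^{-\alpha}/\Gamma(1-\alpha)$. Then
\[
(k*w)(s)=\chi(s)(k*x)(s)-\int_0^sk(s-s')\bigl(\chi(s)-\chi(s')\bigr)x(s')\dd s' .
\]
We differentiate this identity, using $(k*x)'=h+k\,\omega(0)$. The result is $w=I^\alpha(\chi h+h_3)$, where
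\[
h_3(s)=\chi(s)k(s)\omega(0)+\int_0^s|k'(r)|\bigl(\chi(s)-\chi(s-r)\bigr)x(s-r)\dd r .
\]
Since $k(s)=\int_s^\infty|k'|$ and $\chi$ vanishes at negative times,
\[
|\chi h_2+h_3|(s)\le\int_{[0,\infty)}X(s-r)\,\nu(\mathrm dr).
\]
Here $\nu$ is the measure $|k'(r)|\min\{1,2r/R\}\dd r$ together with atoms of mass $L_f$ at $0$ and $\tau$. Its total mass is $CR^{-\alpha}+2L_f$. Fix $R$ and $c_0$ so that this mass is at most $1/(4\|P\|)$.

The sector condition gives $\langle Pw,\chi h_1\rangle\le-|w|^2$. By Young's inequality,
\[
2Q_{\beta,t}(w)+\int_0^{2R}r^\gamma|w(t-r)|^2\dd r\le\|P\|^2\int_0^{2R}r^\gamma(\nu*X)(t-r)^2\dd r .
\]
The weight $r^\gamma$ decreases, so Minkowski's inequality yields
\begin{equation}\label{contr}
\bigl(2Q_{\beta,t}(w)+W(t)^2\bigr)^{1/2}\le\|P\|\int\bigl(W(t-r)+W(t-r-R)\bigr)\nu(\mathrm dr)\le\tfrac12\sup_{s\le t}W(s).
\end{equation}
For $t\le2R$, inequalities \eqref{U} and \eqref{L2} on $[0,2R]$ give $W(t)\le C\Omega$. Since $Q_{\beta,t}(w)\ge0$, \eqref{contr} extends this bound to all $t$. It then also shows that $Q_{\beta,t}(w)\le C\Omega^2$. Applying \eqref{point} to $w$, we obtain
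\[
|x(t)|\le C\delta^{-\beta}\Omega+C\delta^\alpha(1+L)\sup_{s\le t}X(s),\qquad t\ge2R .
\]
Choose $\delta^\alpha=c/(1+L)$ and use (a) for $t\le2R$. This proves the bound in (b).

On $[0,\infty)$, the first inequality of \eqref{contr} and the reverse Fatou lemma give $\limsup W\le\frac12\limsup W$. Hence $W(t)\to0$. Since $h$ is bounded, $x$ is uniformly continuous by \eqref{holder}. Therefore $x(t)\to0$.
\end{proof}

\subsection{Necessary conditions}

We now consider the homogeneous TFS
\begin{equation}\label{lin}
\TD y(t)=a(t)\bigl(Ay(t)+By(t-\tau)\bigr),\qquad y=\omega\ \text{ on }[-\tau,0].
\end{equation}
Let $M(K)$ be the supremum of $\max_J|y|$ over all measurable $a:J\to[0,K]$ and all histories with $\|\omega\|_{BV}\le1$. By linearity, \eqref{lin} is finite time stable for BV histories and all such $a$ if and only if $M(K)\le\varepsilon/\xi$. Lower bounds on $M(K)$ thus give necessary conditions, which also apply to continuous histories.

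\begin{theorem}\label{th:low}
Suppose that $\zeta^TA=\lambda\zeta^T$, where $\zeta\in\mathbb C^n\setminus\{0\}$, $\lambda\ne0$ and $\arg\lambda=\theta\in(\alpha\pi/2,\pi/2)$. Let $\beta=\beta(\alpha,\theta)$.
\begin{enumerate}
\item[(a)] Let $B=0$. There are $\omega(0)\ne0$ and $c>0$, depending only on $\alpha$ and $A$, such that for all $K,t>0$ some coefficient $0\le a\le K$ gives
\[
|y(t)|\ge ce^{-\rho t}(1+Kt^\alpha)^{\beta/\alpha}|\omega(0)| .
\]
\item[(b)] For every $B$, one has $M(K)\ge cK^{\beta/\alpha}$ for large $K$, with $c$ independent of $K$. If also $\zeta^TB=\lambda_B\zeta^T$ with $\lambda_B\ne0$, then $M(K)\ge cK^{\beta/\alpha}\log^{N-1}K$ for large $K$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $z_0$ from Lemma~\ref{lem:beta}(iii). Then $m_0:=m(z_0)=\kappa\lambda$ for some $\kappa>0$. After scaling $\zeta$, choose $\omega(0)\in\mathbb R^n$ with $\zeta^T\omega(0)=1$.

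\emph{Step 1: a resolvent kernel.} The positive function $\ell(\sigma)=(1-e^{-\sigma})^{\alpha-1}/\Gamma(\alpha)$ has Laplace transform $1/m(z)$ in $\re z>0$. Let $\mathcal R=\sum_{j\ge1}m_0^j\ell^{*j}$. This series converges in $L^1(e^{-b\sigma}\mathrm d\sigma)$ for large $b$. We claim that
\begin{equation}\label{res}
e^{-z_0\sigma}\mathcal R(\sigma)=c_1+\mathcal R_0(\sigma),\qquad c_1=\frac{m_0}{m'(z_0)}\ne0,\qquad\mathcal R_0\in L^1(0,\infty).
\end{equation}
By Lemma~\ref{lem:beta}(iii) and the growth of $m$, there is $\beta'\in(0,\beta)$ such that $z_0$ is the only zero of $m-m_0$ in $\re z\ge\beta'$. Fix an integer $p>1/\alpha$. The terms with $j<p$ are integrable against $e^{-\beta\sigma}$. The sum of the others has Laplace transform $m_0^pm^{1-p}/(m-m_0)=O(|z|^{-p\alpha})$. Moving the inversion contour to $\re z=\beta'$ shows that this sum equals $c_1e^{z_0\sigma}+O(e^{\beta'\sigma})$. This proves \eqref{res}.

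\emph{Step 2: one pulse.} For $d,S>0$, define
\[
a_{d,S}(t)=\kappa(d-t)^{-\alpha}\quad\text{for }0\le t\le d(1-e^{-S}),\qquad a_{d,S}(t)=0\quad\text{otherwise}.
\]
Its maximum is $\kappa d^{-\alpha}e^{\alpha S}$. If $t=d(1-e^{-\sigma})$ and $s=d(1-e^{-\sigma'})$ with $0\le\sigma'<\sigma\le S$, then
\[
\Gamma(\alpha)^{-1}(t-s)^{\alpha-1}a_{d,S}(s)\dd s=\kappa\,\ell(\sigma-\sigma')\dd\sigma' .
\]
Suppose that the delayed term vanishes during the pulse. Then $X_0(\sigma)=e^{\rho t}\zeta^Ty(t)$ solves $X_0=1+m_0\ell*X_0$. Hence $X_0=1+\mathcal R*1$ on $[0,S]$, and this formula does not involve $d$ or $S$. We use it to extend $X_0$ to $[0,\infty)$. By \eqref{res}, the function $Y_0=e^{-z_0\sigma}X_0$ is bounded and
\begin{equation}\label{Y0}
Y_0(\sigma)\to c_1/z_0\ne0,\qquad Y_0-c_1/z_0\in L^1(0,\infty).
\end{equation}

To prove (a), take $e^S=1+(K/\kappa)^{1/\alpha}t$ and $d=t/(1-e^{-S})$. The pulse ends at time $t$ and has maximum $K$. If $Kt^\alpha$ is large, \eqref{Y0} gives $|X_0(S)|\ge ce^{\beta S}$, as required. If $Kt^\alpha$ is bounded, take $a=0$.

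For (b), fix $d=\min\{\tau/2,\,T-(N-1)\tau\}$ and a Lipschitz history that vanishes on $[-\tau,-\tau/2]$ and has the chosen value $\omega(0)$. Define $S$ by $\kappa d^{-\alpha}e^{\alpha S}=K$. Then \eqref{Y0} proves the first assertion.

\emph{Step 3: resonant pulses.} Assume $\zeta^TB=\lambda_B\zeta^T$ with $\lambda_B\ne0$, and take $a(t)=\sum_{j=0}^{N-1}a_{d,S}(t-j\tau)$. Let $X_j(\sigma)$ be the value of $e^{\rho t}\zeta^Ty(t)$ at $t=j\tau+d(1-e^{-\sigma})$. With $c_2=e^{\rho\tau}\lambda_B/\lambda$, we have for $j\ge1$
\[
X_j=H_j+m_0\ell*(X_j+c_2X_{j-1})\quad\text{on }[0,S].
\]
Here $H_j$ equals $1$ plus the contribution of the earlier pulses. Therefore $X_j=H_j+\mathcal R*(H_j+c_2X_{j-1})$. We show by induction that $Y_j=e^{-z_0\sigma}X_j$ satisfies, uniformly in $S$,
\begin{equation}\label{Yj}
Y_j(\sigma)=\frac{c_1}{z_0}\frac{(c_1c_2\sigma)^j}{j!}+O\bigl((1+\sigma)^{j-1}\bigr),\qquad 1\le j\le N-1 .
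\end{equation}
The earlier pulses lie at distance at least $\tau/2$, and on each of them $a\dd s=\kappa d^{1-\alpha}e^{-(1-\alpha)\sigma}\dd\sigma$. By \eqref{Y0}, the induction hypothesis and $\beta<1-\alpha$,
\[
|H_j|\le1+C\int_0^\infty(1+\sigma)^{j-1}e^{(\beta+\alpha-1)\sigma}\dd\sigma\le C .
\]
Then \eqref{res} gives
\[
Y_j(\sigma)=c_1c_2\int_0^\sigma Y_{j-1}(\sigma')\dd\sigma'+O\bigl((1+\sigma)^{j-1}\bigr).
\]
This proves \eqref{Yj}, using \eqref{Y0} when $j=1$. Hence $|X_{N-1}(S)|\ge cS^{N-1}e^{\beta S}$ for large $S$, which completes the proof.
\end{proof}

Theorem~\ref{th:low} shows that the dependence on $L$ cannot be improved in Theorem~\ref{th:indep}(a), nor in Theorem~\ref{th:dep} for BV histories. The exponent is in fact exact for each matrix in the range under study.

\begin{corollary}\label{cor}
Let $A$ be invertible with $\alpha\pi/2<\theta_A<\pi/2$, and let $\beta=\beta(\alpha,\theta_A)$.
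\begin{enumerate}
\item[(a)] For all $B$, $\rho$, $\tau$ and $T$, one has $\log M(K)/\log K\to\beta/\alpha$ as $K\to\infty$.
\item[(b)] Suppose that the eigenvalues with $|\arg\lambda|=\theta_A$ are semisimple. If $B$ is a nonzero multiple of $I$ or of $A$, then $M(K)\asymp K^{\beta/\alpha}\log^{N-1}K$ as $K\to\infty$. If $B=0$, then
\[
M(K)\asymp\bigl(1+K\min\{T,1/\rho\}^\alpha\bigr)^{\beta/\alpha},
\]
with constants depending only on $\alpha$ and $A$.
\item[(c)] Let $B=0$ and $1\le a\le K$ on $[0,\infty)$. Then every solution tends to zero, and the supremum of $|y(t)|/|y(0)|$ over all $t$, $a$ and $y(0)\ne0$ is $K^{\beta/\alpha+o(1)}$.
\end{enumerate}
\end{corollary}

\begin{proof}
Take $F(t,u)=a(t)Au$, $G=-A^{-1}B$, $f=0$ and $L=K\|A\|$. By Lemma~\ref{lem:P}, Theorems~\ref{th:dep} and~\ref{th:indep}(b) give the upper bounds in (a) and (c), respectively, with $\beta(\alpha,\theta)$ for every $\theta\in(\alpha\pi/2,\theta_A)$. Now let $\theta\to\theta_A$. In (b) we may take $\theta=\theta_A$ and use Theorems~\ref{th:dep} and~\ref{th:indep}(a).

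The lower bounds in (a) and (b) come from Theorem~\ref{th:low}. When $B=0$, it remains only to maximize $e^{-\rho t}(1+Kt^\alpha)^{\beta/\alpha}$ over $J$. For (c), use the pulse with $d=\kappa^{1/\alpha}$ and $e^{\alpha S}=K$, followed by the constant $1$. This coefficient takes values in $[1,K]$, and \eqref{Y0} applies.
\end{proof}

\begin{remark}
The two neighboring ranges are classical. If $\theta_A>\pi/2$, a quadratic Lyapunov function and the method of steps bound $M(K)$ independently of $K$. If $\theta_A<\alpha\pi/2$, a constant coefficient already produces growth of order $\exp(cK^{1/\alpha})$. Corollary~\ref{cor} describes the whole open range between them.
\end{remark}

\section{Illustrative Examples}\label{sec:4}

In both examples,
\[
\alpha=0.3,\qquad A=\begin{pmatrix}\sqrt3&-1\\1&\sqrt3\end{pmatrix}.
\]
The eigenvalues are $2e^{\pm i\pi/6}$, so $\theta_A=\pi/6>\alpha\pi/2$. By \eqref{betabounds}, $1/2<\beta/\alpha<7/6$. The first example shows that testing all constant gains does not establish finite time stability for a variable gain.

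\begin{example}
Consider \eqref{lin} with $\rho=0.8$, $\tau=0.2$ and $T=3$, the parameters of the first example in \cite{ZT}. Let $B=0$. For a constant $a\ge0$, the solution is $e^{-\rho t}E_\alpha(at^\alpha A)\omega(0)$. By Matignon's theorem, it is bounded uniformly in $a$ and $t$. For variable $a$ with values in $[0,K]$, however, Corollary~\ref{cor} gives $M(K)\asymp K^{\beta/\alpha}$, which grows faster than $\sqrt K$.

Now let $B=I$. Since $N=15$, we obtain
\[
M(K)\asymp K^{\beta/\alpha}\log^{14}K=o(K^{7/6}).
\]
The Gr\"onwall method gives a bound of size $\exp(cK^{10/3})$ for the same system.
\end{example}

The second example has a bounded activation function.

\begin{example}
Let $0\le a\le K$ be measurable, and consider
\[
\TD y(t)=a(t)\frac{Ay(t)}{1+|y(t)|}+e^{-\rho t}\sin y(t-\tau),
\]
with the sine taken componentwise. Every nonzero solution of $y'=Ay/(1+|y|)$ is unbounded, so the principal part has no radially unbounded Lyapunov function. However, the rotation $P$ through $-\pi/3$ satisfies $\langle Pu,Au\rangle=0$. The sector condition thus holds with $\theta=\pi/6$, and \eqref{growth} holds with $L=2K$ and $L_f=1$. By Theorem~\ref{th:indep}(a), the system is finite time stable for every delay whenever
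\[
Ce^{-\rho t}(1+2Kt^{0.3})^{\beta/\alpha}E_{0.3}(Ct^{0.3})\le\varepsilon/\xi\qquad\text{on }J .
\]
\end{example}

\section{Conclusion}\label{sec:5}

Under a sector condition, variable coefficients can create large transients in a TFS, but only of polynomial size in the gain. We found the exact exponent. We also showed that, for BV histories, each further delay interval costs one logarithm in the worst case. For the linear systems of Corollary~\ref{cor}(b), the resulting necessary and sufficient conditions for finite time stability differ only by a constant factor.

Several questions remain. We have not optimized the constants. When $G\ne0$ and the history is merely continuous, we place the optimal exponent between $\beta/\alpha$ and $1+\beta/\alpha$, but do not determine it. The exact orders at $\theta_A=\alpha\pi/2$ and $\theta_A=\pi/2$, and the corresponding results for other memory kernels, are not treated here.

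\end{document}
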